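# Quasi-Near Convexity: An Intrinsic Test and an Undecidable Case of Minty's Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set is quasi-nearly convex if it lies between a convex set with nonempty quasi-relative interior and the closure of that set. We ask whether this property can be read off from the set itself, as it can in finite dimensions. For $G_\delta$ subsets of separable Banach spaces, it is equivalent to a simple test on polytopes. In $\ell_\infty$ it can be undecidable: the range of the duality mapping of $(\ell_1,\|\cdot\|_1+\|\cdot\|_2)$ passes the test, but its quasi-near convexity is independent of ZFC. So is the existence of a dense linear subspace of norm-attaining functionals on this space.

## 1. Introduction

A set $\Omega\subset\mathbb R^n$ is *nearly convex* if $C\subset\Omega\subset\overline C$ for some convex set $C$. By Minty's theorem [13], domains and ranges of maximal monotone operators on $\mathbb R^n$ have this property; see [16] for Rockafellar's extension in terms of virtual convexity. In finite dimensions one never has to search for $C$, since near convexity amounts to the inclusion $\operatorname{ri}(\operatorname{conv}\Omega)\subset\Omega$; see [2].

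Long, Mordukhovich, and Nam [11] introduced *quasi-near convexity* as the counterpart of this notion in locally convex spaces. Their definition again asks for an auxiliary convex set, and their intrinsic description [11, Proposition 5.2] is confined to $\mathbb R^n$. This suggests a question. *Can quasi-near convexity be recognized from the set itself, at least for the ranges of maximal monotone operators that gave rise to near convexity?*

The basic example of such an operator is the duality mapping $\partial(\frac12\|\cdot\|^2)$ of a Banach space. Its range is the set of norm-attaining functionals, which is dense in the dual by the Bishop–Phelps theorem. Linear subspaces of this set are studied in [1, 9]. For the usual norms of $c_0$ and $\ell_1$ it contains a dense subspace. Rmoutil [15] showed that for Read's renorming of $c_0$ it contains no two-dimensional subspace. Martín [12] found a space for which it contains no segment with linearly independent endpoints. Kadets, López, Martín, and Werner [8] extended Read's construction to all separable spaces containing $c_0$, and showed that their method cannot reach spaces with the Radon–Nikodým property. In the latter spaces the norm-attaining functionals are comeager [4], and so contain a translate of every countable set [7, Proposition 1.7]. We know of no earlier example, even under additional axioms, of such a space without a dense subspace of norm-attaining functionals.

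We answer the question in two parts. For $G_\delta$ subsets of separable Banach spaces, we give an intrinsic test. Our main result then shows that, without separability, the problem can be undecidable for an elementary operator. For the norm $\|\cdot\|_1+\gamma\|\cdot\|_2$ on $\ell_1$, with any $\gamma>0$, the range of the duality mapping passes the test. It contains a dense subspace under the continuum hypothesis, but it contains no dense convex set in the iterated Sacks model. The positive results use Baire category in the manner of Mycielski [14]. The negative result rests on a new construction in ZFC, combined with the Covering Property Axiom of Ciesielski and Pawlikowski [5, 6].

Section 2 collects the definitions and axioms. The test is proved in Section 3. Section 4 describes the range in question and constructs convex subsets of it. Section 5 establishes the obstruction to dense convex subsets, and Section 6 derives the independence theorem.

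## 2. Preliminaries

All spaces are real. Topological terms in a Banach space refer to the norm unless another topology is named. The *quasi-relative interior* of a convex set $C$ is
$$\operatorname{qri}(C):=\{x\in C\mid \overline{\operatorname{cone}}(C-x)\text{ is a linear subspace}\}.$$
If $C$ is a nonempty closed convex subset of a separable Banach space, then $\operatorname{qri}(C)$ is dense in $C$; see [3, Proposition 2.12 and Theorem 2.19].

**Definition 2.1** ([11, Definition 5.1]). A set $\Omega$ is *quasi-nearly convex* if $C\subset\Omega\subset\overline C$ for some convex set $C$ with $\operatorname{qri}(C)\ne\emptyset$.

Write $\mathfrak c:=2^{\aleph_0}$. We use two hypotheses, each consistent with ZFC if ZFC is consistent. The first is usually written $\operatorname{cov}(\mathcal M)=\mathfrak c$.

**(B)** *In a Polish space, the intersection of fewer than $\mathfrak c$ open dense sets is dense.*

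Under the continuum hypothesis, (B) is Baire's theorem.

To state the second, let $\mathbb D:=\{0,1\}^{\mathbb N}$ and $T:=\mathbb D^{\mathbb N}$. A *cube* is a product $\prod_iP_i\subset T$ of nonempty perfect sets $P_i\subset\mathbb D$. Let $Z$ be a Polish space without isolated points. A family $\mathcal E$ of perfect subsets of $Z$ is *cube-dense* if, for each cube $P$ and each continuous injection $F\colon P\to Z$, there is a cube $P'\subset P$ with $F(P')\in\mathcal E$.

**(CPA$_{\rm cube}$)** *We have $\mathfrak c=\aleph_2$. For every such $Z$, every cube-dense family $\mathcal E$ has a subfamily $\mathcal E_0$ with $|\mathcal E_0|\le\aleph_1$ and $|Z\setminus\bigcup\mathcal E_0|\le\aleph_1$.*

This axiom holds in the iterated Sacks model [5, 6].

Call $M\subset Z$ *cube-null* if, for each continuous injection $F\colon T\to Z$, there is a cube $P$ with $F(P)\cap M=\emptyset$. We need only the following consequence of the axiom, also found in [6].

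**Lemma 2.2.** *Under* CPA$_{\rm cube}$*, every cube-null set has cardinality less than $\mathfrak c$.*

**Proof.** Each cube is the image of $T$ under a product of homeomorphisms, and such a map sends cubes to cubes. Hence the perfect sets disjoint from a cube-null set $M$ form a cube-dense family. The axiom gives $|M|\le\aleph_1<\mathfrak c$. $\square$

## 3. An Intrinsic Test for Quasi-Near Convexity

The following condition involves only finitely many points at a time.

**Definition 3.1.** A nonempty subset $\Omega$ of a Banach space *passes the polytope test* if, for all $x_1,\dots,x_m\in\Omega$ and $\varepsilon>0$, there are points $x_i'$ with $\|x_i'-x_i\|<\varepsilon$ and $\operatorname{conv}\{x_1',\dots,x_m'\}\subset\Omega$.

The next theorem gives the positive part of our answer.

**Theorem 3.2.** *For a nonempty $G_\delta$ subset $\Omega$ of a separable Banach space, the following are equivalent:*

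(a) *$\Omega$ is quasi-nearly convex.*

(b) *$\Omega$ passes the polytope test.*

(c) *The set $S:=\overline\Omega$ is convex, and the sequences $(x_n)$ with $\operatorname{conv}\{x_n\mid n\in\mathbb N\}\subset\Omega$ form a comeager subset of $S^{\mathbb N}$.*

**Proof.** (a)$\Rightarrow$(b): Take the points $x_i'$ in the convex set of Definition 2.1.

(b)$\Rightarrow$(c): A segment with endpoints in $\Omega$ is a limit of segments contained in $\Omega$, so $S$ is convex. Write $\Omega=\bigcap_kU_k$ with each $U_k$ open. For all $m$ and $k$, the set
$$\{(x_n)\in S^{\mathbb N}\mid\operatorname{conv}\{x_1,\dots,x_m\}\subset U_k\}$$
is open because polytopes are compact, and it is dense by (b). Intersecting these sets gives (c).

(c)$\Rightarrow$(a): Let $D$ be a countable dense subset of $S$. A point $x\in S$ belongs to $\operatorname{qri}(S)$ if and only if
$$\inf_{\lambda\ge0,\ s\in S}\|x-d-\lambda(s-x)\|=0\quad\text{for all }d\in D.$$
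Each infimum is upper semicontinuous in $x$. Thus the dense set $\operatorname{qri}(S)$ is $G_\delta$ in $S$.

The sequences that are dense in $S$ are also comeager in $S^{\mathbb N}$. We can therefore choose a sequence $(x_n)$, dense in $S$, with $x_1\in\operatorname{qri}(S)$ and $C:=\operatorname{conv}\{x_n\mid n\in\mathbb N\}\subset\Omega$. Then $\overline C=S$ and $\overline{\operatorname{cone}}(C-x_1)=\overline{\operatorname{cone}}(S-x_1)$, so $x_1\in\operatorname{qri}(C)$. $\square$

The theorem does not extend to $\sigma$-compact sets.

**Example 3.3.** In an infinite-dimensional separable Banach space, enumerate all finite tuples of balls from a countable base. Choose one point in each ball of each tuple, keeping all the chosen points linearly independent. Let $P_k$ be the convex hull of the points chosen for the $k$th tuple. Then $\Omega:=\bigcup_kP_k$ is dense and passes the polytope test. By linear independence, the midpoint of points from two different sets $P_k$ lies outside $\Omega$. Thus each convex subset of $\Omega$ lies in a single $P_k$, and $\Omega$ is not quasi-nearly convex.

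## 4. Convex Subsets of the Range of a Duality Mapping

Fix $\gamma>0$ for the rest of the paper, and equip $\ell_1$ with the equivalent norm
$$\nu_\gamma(x):=\|x\|_1+\gamma\|x\|_2.$$
Let $R_\gamma\subset\ell_\infty$ be the range of $\partial(\frac12\nu_\gamma^2)$, that is, the cone of functionals attaining their norm with respect to $\nu_\gamma$. We keep the supremum norm on $\ell_\infty$. For $y\in\ell_\infty$, put
$$L(y):=\limsup_n|y_n|,\qquad e(y):=\Big(\sum_n\big(|y_n|-L(y)\big)_+^2\Big)^{1/2}\in[0,\infty].$$
The function $L$ is $1$-Lipschitz, and so $e$ is lower semicontinuous. Also $e(\lambda y)=|\lambda|e(y)$ for $\lambda\neq0$. Define
$$O_\gamma:=\{y\mid e(y)>\gamma L(y)\},\qquad\Omega_\infty:=\{y\mid e(y)=\infty\}.$$
The first set is open and the second is $G_\delta$. They are related to $R_\gamma$ as follows.

**Proposition 4.1.** *We have $\Omega_\infty\subset O_\gamma\subset R_\gamma\subset\{y\mid e(y)\ge\gamma L(y)\}$.*

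**Proof.** By the subdifferential sum rule, a nonzero $y$ belongs to $R_\gamma$ if and only if
$$y=\tau\Big(s+\gamma\frac{x}{\|x\|_2}\Big)\quad\text{for some }\tau>0,\ x\in\ell_1\setminus\{0\},\ s\in\partial\|\cdot\|_1(x).\tag{1}$$
Put $\varphi(\tau):=\|(|y|-\tau)_+\|_2$. If (1) holds, then $(|y_n|-\tau)_+=\gamma\tau|x_n|/\|x\|_2$ for all $n$. Hence $L(y)\le\tau$ and $e(y)\ge\varphi(\tau)=\gamma\tau\ge\gamma L(y)$. This proves the last inclusion, the case $y=0$ being trivial.

Now let $y\in O_\gamma$. The function $\varphi$ is finite and continuous on $(L(y),\infty)$. It tends to $e(y)$ at the left endpoint and vanishes for large $\tau$. Hence $\varphi(\tau)=\gamma\tau$ for some $\tau>L(y)$. The vector $x_n:=\operatorname{sign}(y_n)(|y_n|-\tau)_+$ is finitely supported and satisfies (1) with $s:=(y-x)/\tau$. The first inclusion is obvious. $\square$

The next lemma moves a whole compact set by a single small vector.

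**Lemma 4.2.** *For every compact set $Q\subset\ell_\infty$ and every $m\in\mathbb N$, the set*
$$\{z\in c_0\mid e(y+z)>m\text{ for all }y\in Q\}$$
*is open and dense in $c_0$.*

**Proof.** Openness follows from the compactness of $Q$ and the lower semicontinuity of $e$. Since $Q$ may be translated, it remains to find an element of this set of norm at most a given $\varepsilon>0$.

Take an $\varepsilon/4$-net $y^1,\dots,y^r$ of $Q$ and an integer $N>(4m/\varepsilon)^2$. Choose pairwise disjoint $N$-element sets $A_1,\dots,A_r\subset\mathbb N$ such that $|y_n^i|>L(y^i)-\varepsilon/4$ for $n\in A_i$. Put $z_n:=\varepsilon\operatorname{sign}(y_n^i)$ for $n\in A_i$, with $\operatorname{sign}0:=1$, and $z_n:=0$ elsewhere. If $\|y-y^i\|\le\varepsilon/4$ and $n\in A_i$, then
$$|y_n+z_n|>L(y^i)+\varepsilon/2\ge L(y+z)+\varepsilon/4.$$
Thus $e(y+z)\ge\sqrt N\varepsilon/4>m$. $\square$

Consequently, neither polytopes nor large separable subspaces reveal any obstruction to quasi-near convexity.

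**Proposition 4.3.** *Each set $\Omega$ with $\Omega_\infty\subset\Omega\subset\ell_\infty$ is dense and passes the polytope test. Moreover, $\Omega\cap Y$ is quasi-nearly convex for every closed separable subspace $Y\supset c_0$.*

**Proof.** By Lemma 4.2 and Baire's theorem, each polytope can be moved into $\Omega_\infty$ by an arbitrarily small vector of $c_0$. This gives the first assertion. It also shows that the $G_\delta$ set $\Omega_\infty\cap Y$ is dense in $Y$ and passes the test. Theorem 3.2 provides a convex set $C$ with $\operatorname{qri}(C)\ne\emptyset$ and $C\subset\Omega\cap Y\subset Y=\overline C$. $\square$

Under (B), the construction reaches the whole space.

**Theorem 4.4.** *Assume* (B)*. Then $\Omega_\infty\cup\{0\}$ contains a dense linear subspace of $\ell_\infty$, and $\Omega_\infty$ contains a dense affine subspace.*

**Proof.** Enumerate the open balls of $\ell_\infty$ as $(V_\alpha)_{\alpha<\mathfrak c}$, with centers $w^\alpha$. We choose $y^\alpha\in V_\alpha$ recursively so that
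$$y^\alpha+E_\alpha\subset\Omega_\infty,\qquad\text{where }E_\alpha:=\operatorname{span}\{y^\beta\mid\beta<\alpha\}.$$
The set $w^\alpha+E_\alpha$ is a union of at most $\max\{|\alpha|,\aleph_0\}<\mathfrak c$ compact sets. By Lemma 4.2 and (B), there are arbitrarily small $z\in c_0$ with $w^\alpha+z+E_\alpha\subset\Omega_\infty$. Take $y^\alpha:=w^\alpha+z$ for a sufficiently small such $z$.

Every nontrivial linear combination of these vectors is a nonzero multiple of an element of some $y^\alpha+E_\alpha$, and hence lies in $\Omega_\infty$. Their linear hull and their affine hull are the required subspaces. $\square$

## 5. An Obstruction to Dense Convex Subsets

All results of this section are proved in ZFC. The plan is to produce sums of two functionals whose largest coordinates exceed their upper limit by very little in total. By Proposition 4.1, such sums lie outside $R_\gamma$.

The functions $L,e$ and the set $R_\gamma$ are invariant under permutations of coordinates. We may therefore index the coordinates by the countably infinite family $\mathcal K$ of clopen subsets of $\mathbb D$. For $a\in\mathbb D$, let $\chi_a(K):=1$ if $a\in K$ and $\chi_a(K):=0$ otherwise. Consider
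$$Z:=\{(a,y)\in\mathbb D\times\mathbb R^{\mathcal K}\mid |y(K)-\chi_a(K)|\le1/4\text{ for all }K\in\mathcal K\}$$
with the *product topology*. It is homeomorphic to $\mathbb D\times[-\frac14,\frac14]^{\mathcal K}$, so it is a Polish space without isolated points.

Partition $\mathbb N$ into infinite sets $I_1,I_2,\dots$ and identify $T$ with $\prod_i\{0,1\}^{I_i}=\{0,1\}^{\mathbb N}$. This is a compact group under addition modulo $2$, and its translations send cubes to cubes. If $A\subset\mathbb N$ meets each $I_i$ in an infinite set, then fixing all coordinates outside $A$ gives a cube. In particular, every nonempty open subset of $T$ contains a cube.

For $t\in T$, let $t|m$ be obtained by replacing all coordinates after the $m$th by zero. Put $G_m:=\{t|m\mid t\in T\}$ and $G:=\bigcup_mG_m$.

The first lemma selects clopen sets $K_j$ that a continuously varying point can be made to enter or to avoid, one at a time.

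**Lemma 5.1.** *Let $t\mapsto(a_t,y_t)$ be a continuous mapping of $T$ into $Z$ such that $t\mapsto a_t$ is constant on no nonempty open set. After composing it with a suitable translation of $T$, we can find*

- *a function $\Lambda\colon T\to\mathbb R$ that is continuous at every point of $G$,*
- *integers $0=m_1<p_1<m_2<p_2<\cdots$ and distinct sets $K_j\in\mathcal K$,*
- *elements $h_j(g)\in T$ supported in $(m_j,p_j]$, for $g\in G_{m_j}$,*

*such that the following hold for all $j$, all $g,g'\in G_{m_j}$, and all $t\in T$:*

(a) *$a_g\notin K_j$.*

(b) *For $s=g+h_j(g)$, we have $a_s\in K_j$ and $y_s(K_j)>\Lambda(g)-2^{-j}$.*

(c) *For $s=g'+h_j(g)$, if $a_s\in K_j$, then $y_s(K_j)<\Lambda(g')+2^{-j}$.*

(d) *$a_t\in K_j$ if and only if $a_{t|p_j}\in K_j$, and $|y_t(K_j)-y_{t|p_j}(K_j)|<2^{-j}$.*

(e) *The interval $(p_j,m_{j+1}]$ meets each of $I_1,\dots,I_j$.*

**Proof.** Choose a countable dense set $D\subset T$ and put
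$$B:=\{a_t\mid t\in D\},\qquad H:=\{t\in T\mid a_t\in B\}.$$
The fibers of $t\mapsto a_t$ are closed and nowhere dense, so $H$ is dense and meager.

For every finite set $E\subset\mathbb D$, the family $\{K\in\mathcal K\mid K\cap E=B\cap E\}$ is infinite. These families form a filter base, so some free ultrafilter $\mathcal U$ on $\mathcal K$ contains all of them. Define
$$\lambda(t):=\lim_{K\to\mathcal U}y_t(K),\qquad\Lambda(t):=\inf_V\ \sup_{s\in V\cap H}\lambda(s),$$
where $V$ runs over the neighborhoods of $t$. The function $\Lambda$ is bounded and upper semicontinuous, and $\lambda\le\Lambda$ on $H$.

The continuity points of a semicontinuous function are comeager. Since $G$ is countable, some coset $o+G$ avoids $H$ and consists of continuity points of $\Lambda$. Translating by $o$, we may assume that $G\cap H=\emptyset$ and that $\Lambda$ is continuous at every point of $G$.

Suppose that $m_j$ has been chosen. Take $m\ge m_j$ so large that
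$$\Lambda(g'+h)<\Lambda(g')+2^{-j}\quad\text{whenever }g'\in G_{m_j}\text{ and }h|m=0.\tag{2}$$
For each $g\in G_{m_j}$, the definition of $\Lambda$ gives $\tilde h(g)\in T$ with $\tilde h(g)|m=0$ such that
$$g+\tilde h(g)\in H,\qquad\lambda(g+\tilde h(g))>\Lambda(g)-2^{-j}.\tag{3}$$
Let $W$ be the finite set of all points $g'$ and $g'+\tilde h(g)$, where $g,g'\in G_{m_j}$. By the choice of $\mathcal U$, we can take $K_j$ different from its predecessors so that
$$a_s\in K_j\iff s\in H\qquad(s\in W),$$
and so that $y_s(K_j)$ is as close to $\lambda(s)$ as we wish for all $s\in W$.

Then (a) holds because $G\cap H=\emptyset$. With $\tilde h$ in place of $h_j$, assertion (b) follows from (3), and (c) follows from (2) and the inequality $\lambda\le\Lambda$ on $H$.

The set $\{t\mid a_t\in K_j\}$ is clopen, and $t\mapsto y_t(K_j)$ is uniformly continuous. Hence, for sufficiently large $p_j>m_j$, assertion (d) holds, and (b) and (c) remain valid for $h_j(g):=\tilde h(g)|p_j$. Finally, choose $m_{j+1}$ large enough for (e). $\square$

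In the next proposition, it is essential that $\mathcal J$ is chosen before $w$.

**Proposition 5.2.** *For a mapping as in Lemma 5.1, there is a set $\mathcal J\subset\mathcal K$ with the following property. Whenever $\|w-1_{\mathcal J}\|\le1/4$, there is a cube $P$ such that*
$$y_t+w\notin R_\gamma\quad\text{for all }t\in P.$$

**Proof.** Since translations preserve cubes, we may use the objects of Lemma 5.1. Put $\mathcal J:=\{K_j\mid j\in\mathbb N\}$. Given $w$, choose a cluster point $\theta$ of the sequence $(w(K_j))_j$, and put $\delta_k:=\gamma2^{-k-2}$ for $k\ge1$.

*Construction of the cube.* We define indices $j_1<j_2<\cdots$ and finite sets $\Sigma_k\subset G$, starting with $\Sigma_1:=\{0\}$. At step $k$, choose $j=j_k$, larger than the previous indices, such that $\Sigma_k\subset G_{m_j}$ and
$$2^{-j}\le\delta_k,\qquad|w(K_j)-\theta|\le\delta_k,\qquad|\Lambda(t)-\Lambda(t|m_j)|\le\delta_k\ \text{ if }t|m_j\in\Sigma_k.\tag{4}$$
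There are arbitrarily large such $j$, since $\Lambda$ is continuous at the finitely many points of $\Sigma_k$. The step is then of one of two kinds.

(A) For a prescribed $i$, we also require $j\ge i$, and we use (e) to pick $n\in I_i\cap(p_j,m_{j+1}]$. We call the coordinate $n$ *free* and put $\Sigma_{k+1}:=\Sigma_k+\{0,1_{\{n\}}\}$.

(A′) For a prescribed $g_k\in\Sigma_k$, we put $\Sigma_{k+1}:=\Sigma_k+h_j(g_k)$.

The steps are arranged in rounds. Round $r$ begins with one step of kind (A), and each $i$ is prescribed in infinitely many rounds. After this step there are $r$ free coordinates. Throughout the rest of the round, the current set $\Sigma_k$ has exactly one element for each of the $2^r$ patterns on these coordinates. The round continues with $2^r$ steps of kind (A′), one for each pattern, where $g_k$ is the element of $\Sigma_k$ having that pattern.

Define
$$P:=\{t\in T\mid t|m_{j_k}\in\Sigma_k\text{ for all }k\}.$$
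Step $k$ affects only coordinates in $(m_{j_k},m_{j_k+1}]$. Thus the elements of $P$ take arbitrary values on the free coordinates and fixed values elsewhere. Each $I_i$ contains infinitely many free coordinates, so $P$ is a cube.

*Estimate of the sums.* Fix $t\in P$ and put
$$u:=y_t+w,\qquad\mathcal S:=\{K\in\mathcal J\mid a_t\in K\},\qquad c:=\Lambda(t)+\theta.$$
Since $\|u-\chi_{a_t}-1_{\mathcal J}\|\le1/2$, we have
$$u\ge3/2\ \text{ on }\mathcal S,\qquad|u|\le3/2\ \text{ on }\mathcal K\setminus\mathcal S.\tag{5}$$

Suppose that $j$ is not the index of a step of kind (A′). Then $t$ vanishes on $(m_j,p_j]$, so $t|p_j\in G_{m_j}$. By (a) and (d), we get $K_j\notin\mathcal S$.

Suppose instead that $j=j_k$ for a step of kind (A′), and put $g':=t|m_j$. Then $t|p_j=g'+h_j(g_k)$. By (c), (d), and (4),
$$u(K_{j_k})\le c+4\delta_k\quad\text{if }K_{j_k}\in\mathcal S.\tag{6}$$
In every round there is such a step with $g'=g_k$. For that step, (b), (d), and (4) give
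$$K_{j_k}\in\mathcal S\quad\text{and}\quad u(K_{j_k})\ge c-4\delta_k.$$
Therefore $\mathcal S$ is infinite and $L(u)\ge\max\{c,3/2\}$. Now (5) and (6) yield
$$e(u)\le\sum_{K\in\mathcal K}\big(|u(K)|-L(u)\big)_+\le\sum_{k\ge1}4\delta_k=\gamma<\gamma L(u).$$
By Proposition 4.1, $u\notin R_\gamma$. $\square$

It follows that a dense convex subset of $R_\gamma$ produces a cube-null set of full cardinality. Only sums of two elements are needed.

**Theorem 5.3.** *Let $C\subset\ell_\infty$ be dense, with $C+C\subset R_\gamma$. For each $a\in\mathbb D$, choose any $v_a\in C$ with $\|v_a-\chi_a\|\le1/4$. Then*
$$M:=\{(a,v_a)\mid a\in\mathbb D\}$$
*is a cube-null subset of $Z$ of cardinality $\mathfrak c$.*

**Proof.** Clearly $|M|=\mathfrak c$. Let $F(t)=(a_t,y_t)$ be a continuous injection of $T$ into $Z$.

Suppose first that $a_t$ is constant on a nonempty open set $V$. Since $F$ is injective and $M$ is the graph of a function, at most one point of $V$ is mapped into $M$. Removing it leaves a nonempty open set, which contains a cube $P$ with $F(P)\cap M=\emptyset$.

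Otherwise, take $\mathcal J$ from Proposition 5.2. By density, there is $w\in C$ with $\|w-1_{\mathcal J}\|\le1/4$. Let $P$ be the corresponding cube. For $t\in P$ we have $y_t+w\notin R_\gamma$, and hence $y_t\notin C$. Again $F(P)\cap M=\emptyset$. $\square$

## 6. Undecidability of Quasi-Near Convexity

Combining the last two sections gives our main result.

**Theorem 6.1.** *Let $\gamma>0$, and let $R_\gamma\subset\ell_\infty$ be the range of the duality mapping of $(\ell_1,\|\cdot\|_1+\gamma\|\cdot\|_2)$. Consider the assertions:*

(a) *The set $R_\gamma$ is quasi-nearly convex.*

(b) *The open set $O_\gamma$ is quasi-nearly convex.*

(c) *The norm-attaining functionals on this space contain a dense linear subspace of its dual.*

*All three are true under* (B)*, and in particular under the continuum hypothesis. All three are false under* CPA$_{\rm cube}$*. Hence, if ZFC is consistent, each of them is independent of ZFC.*

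**Proof.** Assume (B). Theorem 4.4 and Proposition 4.1 give (c). They also give a dense affine subspace contained in $O_\gamma\subset R_\gamma$. An affine subspace equals its quasi-relative interior, so (a) and (b) hold.

Since $O_\gamma$ and $R_\gamma$ are dense by Proposition 4.3, each of the three assertions provides a convex set $C\subset R_\gamma$ that is dense in $\ell_\infty$. As $R_\gamma$ is a cone, $C+C=2C\subset R_\gamma$. Theorem 5.3 then gives a cube-null set of cardinality $\mathfrak c$. By Lemma 2.2, this is impossible under CPA$_{\rm cube}$. $\square$

Even when the convex set in Definition 2.1 exists for $R_\gamma$, it has no simple description. The next statement needs no additional axiom.

**Corollary 6.2.** *No norm-dense convex subset of $R_\gamma$ is Borel, or even analytic, in the product topology of $\mathbb R^{\mathbb N}$.*

**Proof.** Suppose that $C$ is such a set. Then $\{(a,y)\in Z\mid y\in C\}$ is analytic and projects onto $\mathbb D$. By the Jankov–von Neumann theorem [10, Theorem 18.1], it has a selection $a\mapsto v_a$ measurable with respect to the $\sigma$-algebra generated by the analytic sets. This selection is Baire measurable, so its restriction to some comeager set is continuous [10, Theorem 8.38]. That set contains a homeomorphic copy of $T$.

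We obtain a continuous injection of $T$ into $M=\{(a,v_a)\mid a\in\mathbb D\}$. Thus $M$ is not cube-null, contrary to Theorem 5.3. $\square$

**Remark 6.3.** Under CPA$_{\rm cube}$, the open set $O_\gamma$ is not quasi-nearly convex. Yet it passes the polytope test, and its trace on every closed separable subspace containing $c_0$ is quasi-nearly convex. Thus ZFC, if consistent, cannot prove Theorem 3.2 without separability, even for open sets.

The norms in Theorem 6.1 can be arbitrarily close to the usual norm of $\ell_1$. For that norm, assertions (a) and (c) hold in ZFC, because every sequence taking finitely many values attains its norm.
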